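\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{define}{Definition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\CIR}{\mathbf{C}_{\mathrm{IR}}}
\newcommand{\CAVE}{\mathbf{C}_{\mathrm{AVE}}}
\newcommand{\LIR}{\Lambda_{\mathrm{IR}}}
\newcommand{\LAVE}{\Lambda_{\mathrm{AVE}}}
\newcommand{\eps}{\varepsilon}

\title{Spurious eigenvalues of inverse regression on the hypercube\\[4pt]
\large Worst-case spectra for exact ridge functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
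\maketitle

\begin{abstract}
Sliced inverse regression (SIR) and sliced average variance estimation (SAVE) count the important directions of a function by the nonzero eigenvalues of a moment matrix. When the inputs are uniform on a box, as in many computer experiments, an exact ridge function with $n$ directions can produce more than $n$ nonzero eigenvalues, even without sampling error. We ask how large these spurious eigenvalues can be, in the worst case over all directions, all profiles, and any number of inputs. For SIR, their sum is at most $n/2$. The worst-case $j$th eigenvalue has order $(n/j)^3$ for $n<j\le\binom n3$, and it follows higher odd powers of $n/j$ on later ranges of $j$. For fixed $n$ and $j\to\infty$, it is $\exp(-\Theta(j))$ if $n=1$ and $\exp(-\Theta(j^{1/n}\log j))$ if $n\ge2$. For SAVE, the worst-case $j$th eigenvalue equals $n^2/j^2+n^4/j^3$ up to absolute constant factors, for every $j>n$. The upper bounds on the decay rest on a dimension-free estimate for the score function of a projection of the cube that has no dominant coordinate.
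\end{abstract}

\section{Introduction and related literature}
\label{sec:intro}

A simulation with $m$ input parameters is much easier to study when its output depends on only $n\ll m$ linear combinations of them, that is, when it is a \emph{ridge function}. \citet{Glaws17} show that two methods from regression, SIR \citep{Li91} and SAVE \citep{Cook91}, can be read as methods for finding these combinations. Each method estimates a positive semidefinite matrix. For Gaussian inputs both matrices have rank at most $n$, so every nonzero eigenvalue reflects a direction on which the output depends.

Often the modeler knows only a range for each parameter and samples uniformly from the resulting box. This density is not elliptically symmetric, and the linearity of conditional means behind the rank bound fails \citep{Eaton86}. \citet[Sections 1.2 and 4.1]{Glaws17} report that exact ridge functions can then produce extra eigenvalues, and they warn that these may be confused with true variability. They do not estimate the size of the effect. One could imagine that a single ridge direction in a thousand inputs creates hundreds of sizable eigenvalues. We ask how much spectrum the box can create.

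The closest earlier results concern \emph{most} directions. \citet{Hall93} prove that conditional means given a low-dimensional projection are nearly linear for most projections as $m\to\infty$. \citet{Leeb13} and \citet{Steinberger18} extend this to conditional variances, the latter with explicit bounds. These theorems cover many input densities. However, they require $m$ to be very large relative to $n$, and they leave out an exceptional set of directions. On the cube that set includes directions dominated by a few parameters (Example \ref{ex:two}), which are common in physical models.

Other work removes the need for elliptic symmetry by changing the method, through reweighting \citep{Cook94,Yuan23}, different estimating equations \citep{Li09}, or the score of a smooth input density \citep{Babichev18}. \citet{Huang23} study how small the last \emph{genuine} SIR eigenvalue must be for Gaussian predictors, whereas we study the eigenvalues that come after it. We know of no earlier bounds on the decay of those eigenvalues that hold for every ridge function on the cube.

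\subsection{Main results and discussion}

For uniform inputs, we bound the spurious spectrum in terms of $n$ alone. The SIR matrix has trace at most $3n/2$ (Theorem \ref{thm:trace}). Its worst-case $j$th eigenvalue follows the power laws $(n/j)^3,(n/j)^5,\dots$ on successive ranges of $j$ (Theorem \ref{thm:power}). We also find the logarithm of this eigenvalue, up to absolute constant factors, whenever $j/n$ exceeds an absolute constant (Theorem \ref{thm:all}). For SAVE we find the worst-case $j$th eigenvalue itself, up to absolute constant factors, for all $j>n$ (Theorem \ref{thm:save}).

The two methods differ sharply. With one ridge direction, the worst-case spectrum decays exponentially for SIR and only like $j^{-2}$ for SAVE. With many directions, SIR has $O(n)$ eigenvalues above any fixed level, while SAVE can have order $n^{4/3}$ of them.

\subsection{Practical considerations and scope}

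Theorem \ref{thm:trace} has small explicit constants and can be used directly. For instance, a population SIR matrix with trace above $3/2$ rules out a one-dimensional ridge, despite the lack of elliptic symmetry. The constants in the other theorems are large and we have not optimized them, so those results describe the shape of the spectrum and do not supply numerical cutoffs.

All results concern population matrices, and sampling error must be added separately. The upper bounds hold for every measurable profile and every slicing of the output. For $n=1$ the lower bounds come from linear functions. For $n\ge2$ they use profiles that retain nearly all of the information in the $n$ combinations, possibly up to a common sign. These profiles can be taken to be polynomials of high degree, but a simple profile may produce a much smaller spurious spectrum.

\subsection{Paper outline}

Section \ref{sec:setup} defines the matrices and states the problem. Section \ref{sec:results} gives the results for SIR and then for SAVE. Section \ref{sec:examples} works out three examples, and Section \ref{sec:conclusion} concludes. The proofs are collected in Appendix \ref{app}.

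\section{Inverse regression on the hypercube}
\label{sec:setup}

Shifting and rescaling the inputs maps any box to a cube and preserves ridge structure. We therefore work under the following assumption throughout.

\begin{assumption}[Exact ridge function with uniform inputs]
\label{as:main}
The input $x$ is uniform on $[-1,1]^m$, and
\[
y=g(s),\qquad s=A^\top x=\sum_{i=1}^m x_i a_i ,
\]
where $A\in\R^{m\times n}$ has rows $a_1,\dots,a_m$ and the profile $g:\R^n\to\R$ is Borel measurable.
\end{assumption}

The standardized input is $z=\sqrt3\,x$. The matrices behind SIR and SAVE are
\[
\CIR=\Cov\big[\E[z\mid y]\big],\qquad
\CAVE=\E\big[(I-\Cov[z\mid y])^2\big].
\]
Slicing replaces $g$ by $h\circ g$ for a step function $h$. This is another profile, so the sliced matrices are included. We write $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues and call $\lambda_j$ \emph{spurious} if $j>n$.

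\begin{define}[Worst-case spectra]
For integers $j>n\ge1$, let
\[
\LIR(n,j)=\sup\lambda_j(\CIR),\qquad \LAVE(n,j)=\sup\lambda_j(\CAVE),
\]
where the suprema run over all $m\ge j$, $A$, and $g$ in Assumption \ref{as:main}.
\end{define}

\begin{prob}[Spurious spectrum]
Determine the sizes of $\LIR(n,j)$ and $\LAVE(n,j)$.
\end{prob}

For SIR the profile can be eliminated. Let $M=\Cov[\E[z\mid s]]$. Jensen's inequality and the identity $MA=3\,\E[xs^\top]$ give
\begin{equation}
\label{eq:M}
\CIR\preceq M\preceq I,\qquad MA=A .
\end{equation}
If $g$ is a Borel injection, then $\CIR=M$.

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such factors.

\section{The spurious spectrum}
\label{sec:results}

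\subsection{Sliced inverse regression}

The first theorem controls the total size of the spurious eigenvalues.

\begin{thm}
\label{thm:trace}
Under Assumption \ref{as:main},
\[
\tr\CIR\le\frac{3n}{2},\qquad \sum_{j>n}\lambda_j(\CIR)\le\frac n2 .
\]
If $n=1$ and $A\ne0$, then the angle $\vartheta$ between $A$ and any leading eigenvector of $\CIR$ satisfies $\sin^2\vartheta\le2\,(1-\lambda_1(\CIR))$.
\end{thm}

For one ridge direction and a strictly monotone profile, the leading eigenvector of $\CIR$ is therefore exactly right, and the eigenvalue gap is at least $1/2$. Independence of the inputs does not by itself give such a bound. If they are independent signs, then $y=\sum_i2^ix_i$ determines $x$, and the trace is $m$.

Next we consider individual eigenvalues. Let
\[
D_d(n)=\sum_{k<d,\ k\text{ odd}}\binom{n+k-1}{k}
\]
be the number of monomials in $n$ variables whose degree is odd and less than $d$. Thus $D_1(n)=0$ and $D_3(n)=n$.

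\begin{thm}
\label{thm:power}
There is an absolute constant $C$ such that the following hold for all integers $j>n\ge1$ and $d\ge1$.
\begin{enumerate}
\item[(a)] If $j\ge3D_d(n)$, then $\LIR(n,j)\le(Cdn/j)^d$.
\item[(b)] If $d$ is odd and $j\le\binom nd$, then $\LIR(n,j)\ge\big(n/(Cdj)\big)^d$.
\end{enumerate}
In particular, $\LIR(n,j)\asymp(n/j)^3$ for $n<j\le\binom n3$.
\end{thm}

For fixed odd $d\ge3$ and large $n$, the two parts match, up to factors depending only on $d$, from $j$ of order $n^{d-2}$ to $j$ of order $n^d$. The reason is an expansion of $\E[x_i\mid s]$ in odd powers of the row $a_i$. As $i$ varies, the terms of degree below $d$ span at most $D_d(n)$ dimensions, so later eigenvalues must come from terms of degree at least $d$. Optimizing over the degree describes the whole tail.

\begin{thm}
\label{thm:all}
There are absolute constants $c,C>0$ such that the following hold.
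\begin{enumerate}
\item[(a)] For $j\ge2$, we have $e^{-Cj}\le\LIR(1,j)\le e^{-cj}$.
\item[(b)] Let $n\ge2$ and $j\ge Cn$, and let $k$ be the least integer with $\binom{n+k}{n}>j$. Then
\[
(n/j)^{Ck}\le\LIR(n,j)\le(n/j)^{ck}.
\]
\end{enumerate}
\end{thm}

For fixed $n\ge2$ and $j\to\infty$ we have $k\sim(n!\,j)^{1/n}$, so $\log(1/\LIR(n,j))$ has order $j^{1/n}\log j$. Exponential decay in $j$ is special to a single ridge direction.

\subsection{Sliced average variance estimation}

The SAVE matrix does not increase monotonically with the information in $y$, so there is no direct analog of \eqref{eq:M}. Nevertheless, one formula describes its worst case.

\begin{thm}
\label{thm:save}
For all integers $j>n\ge1$,
\[
\LAVE(n,j)\asymp\frac{n^2}{j^2}+\frac{n^4}{j^3}.
\]
\end{thm}

The two terms have different sources. The first arises because the conditional variance of each coordinate fluctuates with $s$. This is a diagonal effect and can have full rank, which is why the decay never accelerates. The second arises for even profiles. When $y$ cannot distinguish $s$ from $-s$, the spurious part of the conditional mean reappears in the conditional covariance, multiplied by the genuine part, whose squared length is about $n$. This term dominates for $j<n^2$, and it keeps the eigenvalues of order one or larger until $j$ has order $n^{4/3}$.

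\section{Worked examples}
\label{sec:examples}

Suppose that $m=n+1$, that $A$ has full rank, and that $w$ is a unit vector with $A^\top w=0$. Rescale the cube to $[0,1]^m$. Given $s$, the input is uniform on a chord parallel to $w$. If $T$ is the distance from the input to the boundary in direction $w$, then $\E\Var[w^\top x\mid s]=\E[T^2]/4$ and $\mathbb P(T>t)=\prod_i(1-t|w_i|)_+$. After standardizing, the only spurious eigenvalue of $M$ is
\begin{equation}
\label{eq:chord}
\lambda_{n+1}(M)=1-6\int_0^\infty t\prod_{i=1}^m(1-t|w_i|)_+\,dt .
\end{equation}

\begin{ex}[Two active inputs]
\label{ex:two}
For $y=x_1+rx_2$ with $0\le r\le1$, formula \eqref{eq:chord} gives $\lambda_2(\CIR)=r(1-r)^2/2$. The maximum is $2/27$, at $r=1/3$, and adding inactive inputs does not change it. Taking $n$ independent copies and an injective profile gives a spurious sum of $2n/27$. The linear growth in Theorem \ref{thm:trace} is therefore necessary.
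\end{ex}

\begin{ex}[An irrelevant direction that looks important]
Let $s=(x_1-x_m,\dots,x_n-x_m)$ with $m=n+1$, and let $g$ be injective. The function is constant along $w=m^{-1/2}(1,\dots,1)$. Yet \eqref{eq:chord} gives
\[
w^\top\CIR w=1-\frac{6(n+1)}{(n+2)(n+3)},
\]
which tends to the largest possible value, $1$, as $n\to\infty$.
\end{ex}

\begin{ex}[The sum of the inputs]
\label{ex:sum}
Let $y=m^{-1/2}\sum_iz_i$ with $m\ge2$. By exchangeability, $\CIR$ has rank one. Also by exchangeability, $\Cov[z\mid y]$ annihilates $(1,\dots,1)$ and acts on its orthogonal complement as the scalar $\beta=\E[(z_1-z_2)^2/2\mid y]$. The fourth cumulant of $z_i$ is $-6/5$, so $\E\beta=1$, $\Cov[\beta,y^2]=-6/(5m)$, and $\Var[y^2]\le2$. Hence $\CAVE$ has one eigenvalue equal to $1$ and $m-1$ eigenvalues equal to
\[
\Var[\beta]\ge\frac{18}{25m^2}.
\]
\end{ex}

\section{Summary and conclusion}
\label{sec:conclusion}

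Uniform inputs destroy the rank bound for inverse regression, but they leave a quantitative substitute that does not depend on the number of inputs. For SIR the spurious eigenvalues sum to at most $n/2$ and, for fixed $n$, decay faster than any power of $j$. For SAVE their worst-case size is $n^2/j^2+n^4/j^3$, up to absolute constant factors. We have not found the best constant in the trace bound, which lies between $29/27$ and $3/2$. Outside the ranges where the two parts of Theorem \ref{thm:power} overlap, our two-sided SIR estimates determine only the order of the logarithm.

\appendix
\section{Proofs}
\label{app}

We use the Bernoulli polynomials for $[-1,1]$, defined by
\[
\frac{\theta e^{\theta t}}{\sinh\theta}=\sum_{k\ge0}q_k(t)\,\theta^k .
\]
Thus $q_0=1$, $q_1=t$, and $q_2=t^2/2-1/6$. For $k\ge1$ we have $q_k'=q_{k-1}$ and $\E q_k(x_1)=0$. A $1$-Lipschitz function of mean zero on $[-1,1]$ is bounded by $1$, so $|q_k|\le1$ by induction. For $k\ge1$, the numbers $c_k=q_{k+1}(1)=q_{k+1}(-1)$ are the Taylor coefficients of
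\[
L(\theta)=\coth\theta-\frac1\theta=\sum_{l\ge1}\frac{2\theta}{\theta^2+\pi^2l^2}
=\frac\theta3-\frac{\theta^3}{45}+\frac{2\theta^5}{945}-\cdots .
\]
They vanish for even $k$, and $|c_k|\ge2\pi^{-k-1}$ for odd $k$.

Put $H_k=c_k-q_{k+1}$. Then $H_k(\pm1)=0$ and $H_k'=-q_k$, so $|H_k|\le1$. In particular $H_1=(1-t^2)/2$. For a smooth function $F$ of one uniform variable $t$, integration by parts gives
\begin{equation}
\label{eq:step}
\E[q_kF]=\E[H_kF']=c_k\E[F']-\E[q_{k+1}F'].
\end{equation}
Iterating yields the Euler--Maclaurin form of the cumulant expansion \citep[cf.][]{Barbour86},
\begin{equation}
\label{eq:expand}
\E[tF]=\sum_{k<d,\ k\text{ odd}}c_k\E[F^{(k)}]+(-1)^{d-1}\E[H_dF^{(d)}].
\end{equation}

\subsection{Proof of Theorem \ref{thm:trace}}

Let $s_\eta=s+\eta\zeta$, where $\eta>0$ and $\zeta$ is an independent standard Gaussian vector. The densities $p$ of $s_\eta$ and $p_i$ of $s_\eta-x_ia_i$ are smooth and positive. They are log-concave, because linear images of log-concave measures are log-concave \citep{Prekopa73}. Define
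\[
\mu_i(u)=\E[x_i\mid s_\eta=u],\qquad \ell_i(u)=a_i^\top\nabla\mu_i(u).
\]
Given $s_\eta=u$, the density of $x_i$ at $t\in[-1,1]$ is proportional to $p_i(u-ta_i)$. Differentiating gives
\[
\ell_i(u)=\Cov\big[x_i,\ a_i^\top(\nabla\log p_i)(u-x_ia_i)\,\big|\,s_\eta=u\big]\ge0,
\]
since the second argument is a nondecreasing function of $x_i$. This is the monotonicity argument of \citet{Efron65}, applied along lines parallel to $a_i$.

Differentiating the Gaussian convolution shows that $\sum_i\mu_i(u)a_i=u+\eta^2\nabla\log p(u)$. Taking the divergence gives $\sum_i\ell_i=n+\eta^2\Delta\log p\le n$. By \eqref{eq:step} in the variable $x_i$,
\[
\sum_i\E[\mu_i(s_\eta)^2]=\sum_i\E[x_i\mu_i(s_\eta)]
=\sum_i\E\Big[\frac{1-x_i^2}{2}\,\ell_i(s_\eta)\Big]\le\frac n2 .
\]
Hence $(\E[x^\top\Phi(s_\eta)])^2\le\frac n2\E|\Phi(s_\eta)|^2$ for every bounded continuous $\Phi:\R^n\to\R^m$. Let $\eta\to0$, and then let $\Phi(s)$ approximate $\E[x\mid s]$ in $L^2$. We obtain $\tr M\le3n/2$.

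Deleting dependent columns of $A$ only lowers $n$, so we may assume that $A$ has rank $n$. By \eqref{eq:M}, $M$ is the identity on the column space of $A$, and its trace on the orthogonal complement is at most $n/2$. The first two claims follow from $\CIR\preceq M\preceq I$. For $n=1$ and a unit leading eigenvector $w$, we have $\lambda_1(\CIR)\le w^\top Mw\le\cos^2\vartheta+\frac12\sin^2\vartheta$, which is the last claim. \qed

\subsection{Removing derivatives from test functions}

Applying \eqref{eq:expand} to $\phi(s)$ produces the directional derivatives $\partial_{a_i}^d\phi$. We remove them by integrating by parts in other coordinates. For $G\subset\{1,\dots,m\}$, let $\E_G$ denote integration over the coordinates in $G$ alone. A \emph{score for $a\in\R^n$ on $G$} is an integrable function $\rho$ of these coordinates such that
\[
\E_G[\partial_a\phi(s)]=\E_G[\rho\,\phi(s)]
\]
for all smooth $\phi$ and all values of the remaining coordinates. Given weights $\omega_i\in[0,1]$, write $\Gamma_G=\sum_{i\in G}\omega_ia_ia_i^\top$, and write $\Gamma$ when $G$ contains all indices. The superscript $+$ denotes the pseudoinverse.

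Bounding the Fisher information of a marginal through a vector field goes back to Ball, Barthe and Naor; see \citet{Artstein04}. The next lemma uses a field adapted to the faces of the cube and gives a bound free of both $m$ and $n$.

\begin{lem}
\label{lem:score}
Suppose that $\omega_ia_ia_i^\top\preceq\Gamma_G/64$ for all $i\in G$. Then every $a$ in the range of $\Gamma_G$ has a score $\rho$ on $G$ with $\|\rho\|_4^2\le49\,a^\top\Gamma_G^+a$.
\end{lem}

\begin{proof}
Work in the range of $\Gamma_G$, with all sums over $i\in G$. Put $b_i=\sqrt{\omega_i}\,\Gamma_G^{-1/2}a_i$, so that $\sum b_ib_i^\top=I$ and $|b_i|^2\le1/64$. The variables $r_i=1-|x_i|$ are independent and uniform on $[0,1]$. For $\delta>0$ and a unit vector $v$, define
\[
K=\delta I+\sum r_i^2b_ib_i^\top,\qquad
F=v^\top K^{-1}v,\qquad u_i=b_i^\top K^{-1}v,\qquad p_i=b_i^\top K^{-1}b_i .
\]
These quantities satisfy
\begin{gather*}
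\sum r_i^2u_i^2\le F,\qquad r_i^2p_i\le1,\qquad u_i^2\le p_iF,\\
\partial_{r_i}F=-2r_iu_i^2,\qquad \partial_{r_i}u_i=-2r_ip_iu_i .
\end{gather*}
Let $\nu=\sup_{|v|=1}\|F\|_2$, which is at most $1/\delta$. We first show that $\nu\le6$.

The function $r-r^3$ vanishes at $0$ and $1$, so integration by parts in $r_i$ gives
\[
\E[(1-3r_i^2)u_iF]=2\,\E\big[r_i^2(1-r_i^2)\,u_i\,(p_iF+u_i^2)\big].
\]
Multiply by $b_i^\top v$ and sum. We have $\sum u_i\,b_i^\top v=F$ and $\sum r_i^2u_i\,b_i^\top v=1-\delta F\le1$. Therefore
\[
\E F^2\le3\,\E F+4\,\E\Big[F\sum r_i^2p_i|u_i|\,|b_i^\top v|\Big]
\le3\,\E F+4\,\E\big[F^{3/2}Q^{1/2}\big],
\]
where $Q=\sum p_i(b_i^\top v)^2$ and the last step is the Cauchy--Schwarz inequality. Since $\|p_i\|_2\le\nu/64$ and $\sum(b_i^\top v)^2=1$, we have $\|Q\|_2\le\nu/64$. H\"older's inequality now gives $\nu^2\le3\nu+\nu^2/2$, so $\nu\le6$. By monotone convergence, $\|F\|_2\le6$ also when $\delta=0$; in that case $K$ is invertible on the open cube.

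Set $\delta=0$. The case $a=0$ is trivial, and by scaling we may assume that $v=\Gamma_G^{-1/2}a$ is a unit vector. The field $V_i=\sqrt{\omega_i}\,r_i^2u_i$ satisfies $\sum V_ia_i=a$. Fix all coordinates but $x_i$ in $(-1,1)$. The vectors $b_l$ with $l\ne i$ still span, so $V_i$ is Lipschitz in $x_i$ and vanishes at $x_i=\pm1$. Both $|V_i|$ and $|\partial_{x_i}V_i|$ are at most $2\sqrt F$, which is integrable. Integrating $\partial_a\phi(s)=\sum V_i\,\partial_{x_i}[\phi(s)]$ by parts shows that
\[
\rho=-\sum\partial_{x_i}V_i=\sum\operatorname{sign}(x_i)\,2\sqrt{\omega_i}\,r_iu_i(1-r_i^2p_i)
\]
is a score for $a$. Given all the $r_i$, this is a sum of independent signs whose squared coefficients add to at most $4F$. Thus $\E\rho^4\le3\,\E(4F)^2\le1728<7^4$.
\end{proof}

To meet the hypothesis of Lemma \ref{lem:score}, we lower the weights of a few rows. The next lemma is due to \citet{Cohen15}; we include a short proof.

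\begin{lem}
\label{lem:weights}
For every $\eps>0$ there are weights $\omega_i\in[0,1]$, at most $n/\eps$ of them less than $1$, such that $\omega_ia_ia_i^\top\preceq\eps\Gamma$ for all $i$.
\end{lem}

\begin{proof}
For $\delta>0$, minimize the coercive function $\log\det(\delta I+\sum_ie^{-t_i}a_ia_i^\top)+\eps\sum_it_i$ over $t\in[0,\infty)^m$, and put $\omega_i=e^{-t_i}$. The first-order conditions say that $\omega_ia_i^\top(\delta I+\Gamma)^{-1}a_i\le\eps$, with equality if $\omega_i<1$. The left sides sum to at most $n$. So at most $n/\eps$ weights are less than $1$, and $\omega_ia_ia_i^\top\preceq\eps(\delta I+\Gamma)$. Take a limit point of the weights as $\delta\to0$.
\end{proof}

Fix such weights, and call $i$ \emph{$\eps$-light} if $\omega_i=1$. For light $i$, put $\sigma_i^2=a_i^\top\Gamma^+a_i$. Then
\begin{equation}
\label{eq:sigma}
\sigma_i^2\le\eps,\qquad \sum_{i\text{ light}}\sigma_i^2\le n .
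\end{equation}
For a second level $\eps'$, we mark the corresponding objects with primes.

We spend one derivative on each of several disjoint groups of coordinates. Sharing derivatives among independent summands is a familiar device in one dimension \citep[e.g.,][]{Bobkov14}. To form the groups, we use a theorem of \citet{Kyng20}, which builds on \citet{Marcus15}: for any finite family of vectors $u_i$, there are signs such that
\begin{equation}
\label{eq:KLS}
\Big\|\sum_i\pm u_iu_i^\top\Big\|\le4\,\Big\|\sum_i|u_i|^2u_iu_i^\top\Big\|^{1/2}.
\end{equation}
The repeated halving below follows \citet{Nitzan16}.

\begin{lem}
\label{lem:groups}
Let $J\ge1$ be an integer, and let $0<\eps\le\eps'\le2^{-13}/J$. The indices can be partitioned into $J$ groups with the following property. On every group, each $\eps$-light row $a_i$ has a score with $\|\rho\|_4^2\le196J\sigma_i^2$, and each $\eps'$-light row $a_i$ has a score with $\|\rho\|_4^2\le196J(\sigma_i')^2$.
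\end{lem}

\begin{proof}
Choose $p$ with $J\le2^p<2J$, and put $\delta_t=2^{t+1}\eps'$. Then
\[
\sum_{0\le t<p}8\sqrt{\delta_t}\le39\sqrt{J\eps'}\le\tfrac12 .
\]
We split every group in two, $p$ times. We claim that after $t$ rounds each group $G$ satisfies
\[
\Gamma_G\succeq2^{-t}\prod_{0\le l<t}\big(1-8\sqrt{\delta_l}\big)\,\Gamma\succeq2^{-t-1}\Gamma,
\]
and likewise for $\Gamma'_G$. Suppose this holds for some $t<p$. For $i\in G$, form $b_i$ and $b_i'$ from the two weightings as in Lemma \ref{lem:score}; their squared lengths are at most $\delta_t$. The stacked vectors $u_i=(b_i,b_i')$ satisfy $|u_i|^2\le2\delta_t$ and $\sum_{i\in G}u_iu_i^\top\preceq2I$. So \eqref{eq:KLS} gives a signed sum of norm at most $8\sqrt{\delta_t}$. Split $G$ according to the signs. The diagonal blocks of the signed sum show that each half retains at least the fraction $(1-8\sqrt{\delta_t})/2$ of both $\Gamma_G$ and $\Gamma_G'$. This proves the claim.

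Merge groups until $J$ remain. Each has $\Gamma/(4J)\preceq\Gamma_G\preceq\Gamma$, and likewise for the primed matrices. Since $4J\eps'\le1/64$, Lemma \ref{lem:score} applies to both weightings and gives the stated bounds.
\end{proof}

\subsection{Upper bounds}

If $B\succeq0$ and $\Pi$ is the orthogonal projection onto a subspace of codimension at most $2j/3$, then Cauchy interlacing gives
\begin{equation}
\label{eq:interlace}
\lambda_j(B)\le\frac3j\tr(\Pi B\Pi).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:power}(a)]
Put $\eps=\eps'=3n/j$ and $J=d+1\le2d$. If $J\eps>2^{-13}$, the bound with $C=2^{16}$ exceeds $1$, and there is nothing to prove. Otherwise take the groups of Lemma \ref{lem:groups}, and let $\rho_{G,i}$ be the score for a light row $a_i$ on $G$. Define
\[
Z_i=(-1)^{d-1}H_d(x_i)\prod_{G\not\ni i}\rho_{G,i}
\]
for light $i$, and $Z_i=0$ otherwise. The product has $d$ independent factors, so \eqref{eq:sigma} gives
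\begin{equation}
\label{eq:Z}
\sum_i\|Z_i\|_4^2\le\sum_{i\text{ light}}(392\,d\,\sigma_i^2)^d\le(392d)^d\,n\,\eps^{d-1}.
\end{equation}
For light $i$, apply \eqref{eq:expand} in the variable $x_i$. Then remove one derivative from the remainder on each group that does not contain $i$. For every smooth $\phi$, this gives
\[
\E[x_i\phi(s)]=\sum_{k<d,\ k\text{ odd}}c_k\E[\partial_{a_i}^k\phi(s)]+\E[Z_i\phi(s)].
\]
Let $\mathcal W_d$ be the space of vectors $w$ that are supported on the light indices and satisfy $\sum_iw_ia_i^{\otimes k}=0$ for all odd $k<d$. Its codimension is at most $n/\eps+D_d(n)\le2j/3$. When we sum the last display against $w\in\mathcal W_d$, the terms with $c_k$ cancel. So the projection $\Pi$ onto $\mathcal W_d$ satisfies
\begin{equation}
\label{eq:PiZ}
\Pi\,\E[x\mid s]=\Pi\,\E[Z\mid s].
\end{equation}
By \eqref{eq:Z}, $\tr(\Pi M\Pi)\le3\sum_i\|Z_i\|_2^2\le j\,(392d\eps)^d$. Now \eqref{eq:M} and \eqref{eq:interlace} give $\lambda_j(\CIR)\le3(1176\,dn/j)^d\le(2^{16}dn/j)^d$.
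\end{proof}

For $n<j<3n$, the upper bound in the last sentence of Theorem \ref{thm:power} follows from $\LIR\le1$.

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:all}]
Let $C_0=2^{16}$. For $n=1$, take $d=\lfloor j/(eC_0)\rfloor$. If $d\ge1$, then $3D_d(1)\le j$, and Theorem \ref{thm:power}(a) gives $\LIR(1,j)\le e^{-d}$. For the finitely many remaining $j$, Theorem \ref{thm:trace} gives $\LIR(1,j)\le1/2$.

For $n\ge2$, take $d=\max\{1,\lfloor k/3\rfloor\}\ge k/5$. We claim that $3D_d(n)\le j$ and $d\le\sqrt{j/n}$. This is clear if $k\le2$. If $k\ge3$, the minimality of $k$ gives
\[
j\ge\binom{n+k-1}{n}\ge\frac kd\binom{n+d-1}{n}\ge3D_d(n).
\]
Moreover, $\binom{n+k-1}{n}/n$ is nondecreasing in $n$ when $k\ge3$. Its value at $n=2$ shows that $j/n\ge k^2/4$, which proves the claim. For $j\ge C_0^4n$, Theorem \ref{thm:power}(a) now gives
\[
\LIR(n,j)\le\big(C_0\sqrt{n/j}\,\big)^d\le(n/j)^{d/4}\le(n/j)^{k/20}. \qedhere
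\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:save}]
Put $Y=xx^\top-I/3$ and $\mu=\E[x\mid y]$, so that $\Cov[z\mid y]-I=3(\E[Y\mid y]-\mu\mu^\top)$. For any orthogonal projection $\Pi$, Jensen's inequality gives
\begin{equation}
\label{eq:split}
\tr(\Pi\CAVE\Pi)\le18\,\E\big\|\Pi\,\E[Y\mid s]\big\|_F^2+18\,\E\big[|\Pi\mu|^2|\mu|^2\big],
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

Apply Lemma \ref{lem:groups} with $J=6$, $\eps'=2^{-16}$, and $\eps=\min\{3n/j,\eps'\}$. For any two indices, at least four groups contain neither. We always remove derivatives on such groups, one derivative per group. Put $\tau_l=\sigma_l'$ if $l$ is $\eps'$-light, and $\tau_l=1$ otherwise. Then $\sum_l\tau_l^2\le Cn$.

For $\eps'$-light $l$, formula \eqref{eq:step} replaces a factor $x_l$, or a factor $Y_{ll}=2q_2(x_l)$, by a bounded function of $x_l$ and one derivative $\partial_{a_l}$. For other $l$ we just use that the factor is bounded. Removing the derivatives gives
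\begin{equation}
\label{eq:crude}
\|\E[x_l\mid s]\|_4\le C\tau_l,\qquad
\|\E[Y_{ll}\mid s]\|_2\le C\tau_l,\qquad
\|\E[Y_{il}\mid s]\|_2\le C\tau_i\tau_l\quad(i\ne l).
\end{equation}
In particular $\|\,|\mu|^2\|_2\le Cn$. Taking $\Pi=I$ in \eqref{eq:split} gives $\tr\CAVE\le Cn^2$, and hence $\lambda_j(\CAVE)\le Cn$. This proves the bound when $3n/j>\eps'$.

Now suppose that $\eps=3n/j$. Let $\Pi$ project onto $\mathcal W_3$, whose codimension is at most $j/3+n\le2j/3$. Define $Z_i$ as before with $d=3$, using any three groups that do not contain $i$. Then \eqref{eq:PiZ} holds, and $\|\,|\Pi\mu|^2\|_2\le\sum_i\|Z_i\|_4^2\le Cn\eps^2$. So the second term of \eqref{eq:split} is at most $Cn^2\eps^2$.

For the first term, let $i$ be $\eps$-light, let $l$ be any index, and set
\[
T_{il}(\phi)=\E[Y_{il}\phi(s)]-\tfrac13\E[x_l\,\partial_{a_i}\phi(s)].
\]
By \eqref{eq:step} and \eqref{eq:expand},
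\[
T_{ii}(\phi)=-\E\big[(2H_3+\tfrac13H_1)(x_i)\,\partial_{a_i}^2\phi(s)\big],\qquad
T_{il}(\phi)=\E\big[H_3(x_i)\,x_l\,\partial_{a_i}^3\phi(s)\big]\quad(l\ne i).
\]
If $l\ne i$ is $\eps'$-light, we rewrite the last expression as $\E[H_3(x_i)H_1(x_l)\,\partial_{a_l}\partial_{a_i}^3\phi(s)]$. Each case has at most four derivatives. Removing them gives $T_{il}(\phi)=\E[Z_{il}\phi(s)]$, where
\[
\|Z_{ii}\|_2\le C\sigma_i^2,\qquad \|Z_{il}\|_2\le C\sigma_i^3\tau_l\quad(l\ne i).
\]
For $w\in\mathcal W_3$ we have $\sum_iw_ia_i=0$, so $\E[\sum_iw_iY_{il}\mid s]=\E[\sum_iw_iZ_{il}\mid s]$. Therefore
\[
\E\big\|\Pi\,\E[Y\mid s]\big\|_F^2\le\sum_{i\text{ light}}\sum_l\|Z_{il}\|_2^2\le C(n\eps+n^2\eps^2).
\]
Since $3/j=\eps/n$, inequality \eqref{eq:interlace} gives $\lambda_j(\CAVE)\le C(\eps^2+n\eps^3)$.
\end{proof}

\subsection{Lower bounds}

We use two kinds of bounded Borel profiles: injective ones, and injective functions of $ss^\top$. For the first kind, conditioning on $y$ is the same as conditioning on $s$. For the second, $y$ determines $s$ up to sign. The symmetry $x\mapsto-x$ then gives $\E[x\mid y]=0$ and $\E[Y\mid y]=\E[Y\mid s]$, so
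\begin{equation}
\label{eq:even}
w^\top\CAVE w=9\,\E\big|\E[Yw\mid s]\big|^2 .
\end{equation}

The same lower bounds hold if the suprema are restricted to polynomial profiles. To see this, choose polynomials $g_\nu$, even in the second case, such that $y_\nu=g_\nu(s)\to y$ in probability. Each $y_\nu$ is a function of $y$. So for bounded $X$ and bounded continuous $\psi$,
\[
\|\E[X\mid y]-\E[X\mid y_\nu]\|_2\le\|\E[X\mid y]-\psi(y_\nu)\|_2\longrightarrow\|\E[X\mid y]-\psi(y)\|_2 .
\]
The limit can be made arbitrarily small by the choice of $\psi$. Thus all conditional moments converge in $L^2$, and because they are bounded, both matrices converge.

For a homogeneous polynomial $P=\sum_\alpha p_\alpha\xi^\alpha$ of degree $k$, define the Bombieri norm by $[P]^2=\sum_\alpha p_\alpha^2\,\alpha!/k!$. It is the Frobenius norm of the symmetric tensor of $P$. Its inner product satisfies $[P,R]=P(\partial)R/k!$ and $[P,(a^\top\xi)^k]=P(a)$. Let
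\[
\mathcal E(\theta)=\prod_{i=1}^m\frac{\theta_ie^{\theta_ix_i}}{\sinh\theta_i}=\sum_\alpha\theta^\alpha q_\alpha(x),
\qquad q_\alpha(x)=\prod_iq_{\alpha_i}(x_i).
\]
This generates the Appell polynomials of $x$ \citep[see][]{Avram87}. Note that $\mathcal E(A\xi)$ depends on $x$ only through $s$.

\begin{lem}
\label{lem:test}
Let $X$ be a bounded function of $x$, and let $R$ be the term of degree $k$ in the Taylor series of $\xi\mapsto\E[X\mathcal E(A\xi)]$ at $0$. Then $[R]\le(\sqrt2\,\|A\|)^k\,\|\E[X\mid s]\|_2$.
\end{lem}

\begin{proof}
The variable $\phi=\frac1{k!}R(\partial_\xi)\mathcal E(A\xi)|_{\xi=0}$ is a function of $s$, and $\E[X\phi]=[R]^2$. Write $R(A^\top\theta)=\sum_\alpha p_\alpha\theta^\alpha$. By the chain rule, $\phi=\sum_\alpha p_\alpha(\alpha!/k!)\,q_\alpha(x)$. The functions $q_\alpha$ are bounded by $1$, and two of them are orthogonal unless their multi-indices have the same support. At most $2^k$ multi-indices of degree $k$ share a support. Hence
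\[
\|\phi\|_2^2\le2^k\sum_\alpha p_\alpha^2\,\alpha!/k!\le2^k\|A\|^{2k}[R]^2,
\]
where the last step uses $\|A^{\otimes k}\|=\|A\|^k$. Now apply the Cauchy--Schwarz inequality to $[R]^2=\E[\E[X\mid s]\,\phi]$.
\end{proof}

For $w\in\R^m$, put $W_k(\xi)=\sum_iw_i(a_i^\top\xi)^k$. Since $\E[x_i\mathcal E(\theta)]=L(\theta_i)$, the choice $X=w^\top x$ gives $R=c_kW_k$. Using $|c_k|\ge2\pi^{-k-1}$, we obtain
\begin{equation}
\label{eq:W}
[W_k]\le(7\|A\|)^k\,(w^\top Mw)^{1/2}\qquad\text{for odd }k.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:power}(b)]
Choose $j$ distinct $d$-element subsets of $\{1,\dots,n\}$ that minimize the sum of the squared degrees, where the degree of a point is the number of chosen sets containing it. Any two degrees differ by at most one. Otherwise, in some chosen set we could replace the point of higher degree by the point of lower degree, obtain a set not yet chosen, and lower the sum.

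Let $A$ be the $j\times n$ incidence matrix. Its row sums are $d$, and its column sums are at most $\lceil dj/n\rceil\le2dj/n$. So $\|A\|^2\le2d^2j/n$. In $W_d$, the square-free monomial of the $i$th set has coefficient $d!\,w_i$, and therefore $[W_d]^2\ge d!\,|w|^2$. By \eqref{eq:W},
\[
\lambda_j(M)\ge d!\,(98d^2j/n)^{-d}\ge\Big(\frac{n}{98e\,dj}\Big)^d .
\]
An injective profile gives $\CIR=M$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:all}]
(a) Take $m=j$, $a_i=2j+i$, and $y=s$. Let $\phi_i=\sin(\pi s/a_i)$. The characteristic function of $x_i$ vanishes at $\pi$, so $\E[x_l\phi_i]=0$ for $l\ne i$. Also,
\[
|\E[x_i\phi_i]|=\frac1\pi\prod_{l\ne i}\frac{|\sin(\pi a_l/a_i)|}{\pi a_l/a_i}
\ge\frac1\pi\prod_{l\ne i}\frac{|l-i|}{8j}
\ge\frac{(j-1)!}{\pi(16j)^{j-1}}\ge\frac{(16e)^{1-j}}{\pi}.
\]
Since $|\phi_i|\le1$, we get $\|\E[w^\top x\mid s]\|_2\ge\pi^{-1}(16e)^{1-j}\max_i|w_i|$ for every $w$. Hence $\lambda_j(\CIR)\ge e^{-Cj}$.

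(b) Let the rows of $A$ be $j$ distinct nonzero multi-indices $\alpha$ in $n$ variables with $\deg\alpha\le k$. These exist by the definition of $k$. Note that $n,k\le j$ and $j\ge3$. With $\varsigma=\xi_1+\dots+\xi_n$, define
\[
P_\alpha(\xi)=\varsigma\prod_{t=1}^n\ \prod_{0\le l<\alpha_t}(\xi_t^2-l^2)\prod_{\deg\alpha<l\le k}(\varsigma^2-l^2).
\]
This polynomial is odd and has degree $2k+1$. At a row $\beta$ it is nonzero exactly when $\beta\ge\alpha$ coordinatewise and $\deg\beta\le\deg\alpha$, that is, when $\beta=\alpha$. Its value there is a nonzero integer. The absolute values of its coefficients sum to at most $n(n^2+k^2)^k\le j^{4k}$. Also, $7\|A\|\le7k\sqrt j\le j^4$.

Let $P_{\alpha,d}$ be the part of $P_\alpha$ of degree $d$. By \eqref{eq:W},
\[
|w_\alpha|\le\Big|\sum_\beta w_\beta P_\alpha(\beta)\Big|
=\Big|\sum_{d\text{ odd}}[P_{\alpha,d},W_d]\Big|\le j^{16k}(w^\top Mw)^{1/2}.
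\]
Thus $\LIR(n,j)\ge j^{-33k}$. We may assume that $j\ge2n$. If $j\ge n^2$ or $n\le8$, then $j\le(j/n)^4$, and the claim follows. Otherwise $j<n^2\le\binom n3$, and the claim follows from Theorem \ref{thm:power}(b) with $d=3$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:save}]
First, let $s$ consist of the sums over $n$ disjoint blocks of $\lceil j/n\rceil$ inputs, and let $g$ be injective. Then $\CAVE$ is block diagonal, with blocks as in Example \ref{ex:sum}. Therefore
\[
\LAVE(n,j)\ge\frac{18}{25\lceil j/n\rceil^2}\ge c\,\frac{n^2}{j^2}.
\]
This suffices if $n<100$ or $j>n^2$, since then $n^4/j^3\le100\,n^2/j^2$.

Suppose that $n\ge100$ and $j\le n^2$. Put $m=j+n$, so that $200<m\le\binom n3$. Let $A$ be the incidence matrix of $m$ triples, chosen as in the proof of Theorem \ref{thm:power}(b). Then $|a_l|^2=3$, $\|A\|^2\le18m/n$, and $[W_3]^2\ge6|w|^2$. Take a profile for which \eqref{eq:even} holds, and let $w$ be a unit vector with $A^\top w=0$. We have
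\[
\E[Y_{il}\mathcal E(\theta)]=L(\theta_i)L(\theta_l)+\delta_{il}\big(L'(\theta_i)-\tfrac13\big).
\]
Because $W_1=0$, the term of degree four in $\E[(Yw)_l\,\mathcal E(A\xi)]$ is
\[
R_l=-\frac1{135}\,W_3(\xi)\,a_l^\top\xi+\frac2{189}\,w_l\,(a_l^\top\xi)^4 .
\]
Bombieri's inequality \citep{Beauzamy90} states that $[PQ]^2\ge\frac{p!\,q!}{(p+q)!}[P]^2[Q]^2$ for homogeneous $P,Q$ of degrees $p,q$. It gives $[W_3\,a_l^\top\xi]\ge\frac12\sqrt{18}>2$. Also, $[(a_l^\top\xi)^4]=9$. By the triangle inequality,
\[
\Big(\sum_l[R_l]^2\Big)^{1/2}\ge\frac{2\sqrt m}{135}-\frac2{21}\ge\frac{\sqrt m}{135}.
\]
Lemma \ref{lem:test} and \eqref{eq:even} now give $w^\top\CAVE w\ge c\,m\|A\|^{-8}\ge c\,n^4/j^3$, since $m\le2j$. The null space of $A^\top$ has dimension at least $j$, so the same bound holds for $\lambda_j(\CAVE)$. Taking the larger of the two lower bounds completes the proof.
\end{proof}

\end{document}
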